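\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{asu}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\hE}{\widehat{E}}

\title{Treatment Effect Bounds with Selection:\\ A Counting Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the limit theorem of Sun, Zhao and Poskitt (2024) for estimated bounds on type-specific treatment effects in a sample selection model. Their derivation uses nonsmooth GMM theory and a separate moment system for each type. We replace it with one counting identity, which covers every type, both bounds and both values of the instrument. The law of large numbers then gives consistency, and the central limit theorem gives normality. No density, derivative or empirical process is needed. The original statement requires two repairs. It omits regularity conditions used in its proof, and its variance omits a covariance in some cases. We prove the theorem under weaker conditions than that proof uses, supply the missing term, and show that neither repair can be avoided.
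\end{abstract}

\section{Introduction}

This paper makes two contributions to inference on the bounds of \citet{SZP}, henceforth SZP. Firstly, we give a short, self-contained proof of their Theorem 3.1, which states that the estimated bounds are consistent and asymptotically normal. Secondly, we determine when the variance in that theorem is right, and correct it where it is not.

SZP study the gender wage gap when wages are seen only for workers. An instrument for employment divides the population into types. The mean male wage of a type is bounded by averaging the lowest or the highest observed male wages, keeping as many as the share of that type dictates. The statistical difficulty is that both the share and the wage cut-off are estimated, and the estimator depends on them discontinuously.

The usual approach, due to \citet{Lee2009} and followed by SZP, treats the trimmed mean, the cut-off and the shares as the solution of a moment system and appeals to \citet{NM1994}. Because the moments contain indicators, this rests on a uniform law of large numbers and on stochastic equicontinuity. It also requires inverting a Jacobian that contains the wage density, although the density cancels in the end. Recent extensions of Lee's bounds by \citet{FSP2026} and \citet{KOO2026} also use GMM or $Z$-estimation. In contrast, we never need the limit distribution of the estimated cut-off, or even its rate of convergence.

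A second approach is designed for continuous covariates and uses orthogonal moments with nonparametric first stages; see \citet{Olma2021}, \citet{Semenova2025} and \citet{SKK2026}. With the last two papers we share the device of writing a bound as a total divided by the share of the type. We do not need their first-stage theory.

Our method is closest to the literature on trimmed means with a fixed trimming level. \citet{Stigler1973} shows that asymptotic normality depends on uniqueness of the population quantile, and not on a density. The idea of comparing a trimmed sum with the sum cut at the population quantile is classical; see, for instance, \citet{GH2006}. The simplest treatment we know is that of \citet{WZ2023}, developed further by \citet{GWZ2025}. Our identity \eqref{eq:count} is a mean-value form of the remainder bound in Corollary 3.1 of \citet{WZ2023}, and we claim no novelty for that comparison. To reach the theorem of SZP from the fixed-level limit theorem, however, one must still pass to an estimated level, linearize the ratios that define that level and the untreated mean, and convert the resulting variance. We remove these steps by working with the \emph{number} of retained observations. Up to rounding, that number is the cell size times the estimated share of the type, and the same share is the denominator of the untreated mean. A single multiplication therefore clears both denominators.

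Three findings follow. Firstly, the entire estimation error is a combination of three ordinary sample averages, and the variance can be read from them. Secondly, the variance reported by SZP is correct for Type 1, their main case, and for Type 4 with $Z=1$. In the other cases it misses a covariance, so the theorem as printed is false in general. Thirdly, conditions on the outcome distribution, which SZP use but do not state, are indispensable. We therefore prove the theorem with those conditions made explicit and weakened, and with the covariance restored.

Section \ref{sec:model} describes the model and the bounds. Section \ref{sec:est} gives the estimators and the theorem. Section \ref{sec:further} justifies each departure from the original statement, and Section \ref{sec:conc} concludes. Appendix \ref{app:main} contains the complete proof of the theorem. Appendix \ref{app:further} proves the results of Section \ref{sec:further}, on which the theorem does not depend.

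\section{The Basic Model}\label{sec:model}

The treatment $D$, the instrument $Z$ and the selection indicator $S$ are binary, and
\[
S=g(D,Z,V),\qquad Y^*=\psi(D,U),\qquad Y=SY^*.
\]
Write $S(d,z)=g(d,z,V)$ and $Y^*(d)=\psi(d,U)$. We observe $n$ independent copies of $(D,Z,S,Y)$, and call individuals with $S=1$ workers. A \emph{cell} $c=dz$ is one of the four events $\{D=d,Z=z\}$. It has probability $w_c>0$, conditional expectation $E_c$, and employment rate $h_c=E_c[S]$.

\begin{asu}\label{asu:basic}
\textup{(a)} $(D,Z)$ is independent of $(U,V)$.
\textup{(b)} $V$ is uniform on $(0,1)$ and $g$ is nonincreasing in $V$.
\textup{(c)} $S(0,1)\le S(0,0)\le S(1,0)\le S(1,1)$ almost surely.
\textup{(d)} $Y^*(0)$ and $Y^*(1)$ lie in a bounded interval $[Y^{LB},Y^{UB}]$, and $0<h_c<1$ for every $c$.
\end{asu}

Assumption \ref{asu:basic} collects the stated hypotheses of Theorem 3.1 of SZP. Part (c) is equivalent to their two monotonicity assumptions.

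\subsection{Types and Their Proportions}

By Assumption \ref{asu:basic}(c), anyone who works in at least one cell belongs to exactly one of the types in Table \ref{tbl:types}. The indicator of a type has the form $\sum_c a_cS(c)$, and the table defines the coefficients $a_c\in\{-1,0,1\}$. The share of the type is then $\pi=\sum_c a_ch_c$ (Appendix \ref{app:obs}).

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\hline
Type $T$ & Stratum & Indicator $\sum_c a_cS(c)$ & Values of $z$ with $S(1,z)=1$\\ \hline
1 & EEEE & $S(0,1)$ & $0,1$\\
2 & EENE & $S(0,0)-S(0,1)$ & $0,1$\\
4 & EENN & $S(1,0)-S(0,0)$ & $0,1$\\
12 & ENNN & $S(1,1)-S(1,0)$ & $1$\\ \hline
\end{tabular}
\caption{The four types, numbered as in SZP}\label{tbl:types}
\end{table}

\subsection{The Bounds}

Fix a type $T$, a value $z$ from the last column of Table \ref{tbl:types}, and one of the two bounds. We suppress this choice in the notation and write $h=h_{1z}$ and $w=w_{1z}$. Among the workers of cell $1z$, the type has share $q=\pi/h$, and $Y$ has distribution function $F$. Set
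\[
(p,\,I)=\begin{cases}(q,\ S\cdot1[Y\le t]) & \text{for the lower bound,}\\ (1-q,\ S\cdot1[Y\ge t]) & \text{for the upper bound,}\end{cases}
\qquad t=\min\{y:F(y)\ge p\}.
\]
Thus $t$ is the cut-off and $I$ marks the retained workers. The bound of SZP on the average treatment effect of Type $T$, at the instrument value $z$, is
\[
\theta=\mu-\nu,\qquad \mu=E_{1z}[Y\mid I=1].
\]
For Types 1 and 2, $\nu=E(Y^*(0)\mid\text{Type }T)$. Types 4 and 12 never work when untreated. For them $\nu$ is the theoretical limit: $Y^{UB}$ in the lower bound and $Y^{LB}$ in the upper bound.

\section{Estimation and Inference}\label{sec:est}

Let $\hE_c$ denote the sample average in cell $c$, and let $\widehat F$ be the empirical distribution function of $Y$ among the workers of cell $1z$. Put
\[
\hat\pi=\sum_c a_c\hE_c[S],\qquad \hat q=\hat\pi/\hE_{1z}[S],\qquad \hat t=\min\{y:\widehat F(y)\ge\hat p\},
\]
where $\hat p=\hat q$ for the lower bound and $\hat p=1-\hat q$ for the upper bound. Let $\hat\mu$ be the average outcome of the workers in cell $1z$ with $Y\le\hat t$ (lower bound) or $Y\ge\hat t$ (upper bound). The estimator is
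\[
\hat\theta=\hat\mu-\hat\nu,\qquad
\hat\nu=\begin{cases}\hat\pi^{-1}\sum_c a_c\hE_c[SY], & T\in\{1,2\},\\ \nu, & T\in\{4,12\}.\end{cases}
\]
These are the estimators $\widehat{LB_T}$ and $\widehat{UB_T}$ of SZP, written in one formula. In their application SZP replace the theoretical limits by sample extremes; Proposition \ref{prop:ext} covers that variant.

\subsection{Asymptotic Properties}

\begin{asu}\label{asu:reg}
\textup{(a)} $0<q<1$ and $F$ is continuous.
\textup{(b)} $t$ is the only solution of $F(y)=p$.
\end{asu}

The derivation in Appendix B.3 of SZP takes $F$ to have a density and divides by its value at $t$. This is stronger than what Assumption \ref{asu:reg} asks of $F$. The condition $0<q<1$ is needed for the bound and its estimator to be defined (Section \ref{sec:necessity}).

To state the variance, let $\lambda=t-\mu$, $\sigma^2=\Var_{1z}(Y\mid I=1)$ and $v_c=h_c(1-h_c)/w_c$. Let $m_c$ and $s_c^2$ be the mean and variance of $Y$ among the workers of cell $c$. Define
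\[
V^{tr}=\frac{\sigma^2+\lambda^2(1-q)}{w\pi}+\lambda^2\Big[\frac{1-h}{hw}+\frac1{\pi^2}\sum_c a_c^2v_c\Big],
\]
and
\begin{align*}
T\in\{1,2\}:\quad & V^C=\frac1{\pi^2}\sum_c a_c^2\Big[\frac{h_cs_c^2}{w_c}+v_c(m_c-\nu)^2\Big], &
\Delta&=-\frac{2\lambda}{\pi^2}\sum_c a_c^2v_c(m_c-\nu);\\
T\in\{4,12\}:\quad & V^C=0, &
\Delta&=-\frac{2a_{1z}\lambda^2(1-h)}{w\pi}.
\end{align*}
Inserting the coefficients of Table \ref{tbl:types} into $V^{tr}$ gives the seven expressions for $V^{LB}_T$ in SZP and their upper-bound analogues $V_T^{UB}$. (Their $p_0$ is $q$, and $P(S=1,D=1,Z=z)\,p_0=w\pi$.) Likewise, $V^C$ gives their $V^C_{T1}$ and $V^C_{T2}$. The term $\Delta$ is the correction.

\begin{theorem}[Consistency and Asymptotic Normality]\label{thm:main}
Under Assumptions \ref{asu:basic} and \ref{asu:reg}(a), $\hat\theta\to^p\theta$. If Assumption \ref{asu:reg}(b) also holds, then
\[
\sqrt n(\hat\theta-\theta)\to^d N(0,\;V^{tr}+V^C+\Delta).
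\]
The convergence is joint, with a multivariate normal limit, over all types, values of $z$ and bounds for which Assumption \ref{asu:reg} holds.
\end{theorem}

The proof is in Appendix \ref{app:main}. It rests on the observation that the estimated and the true cut-off retain the same workers, except for those who lie between the two. The number of these workers is, up to rounding, the cell size times a difference of sample proportions, and their outcomes are all close to $t$.

Like the variances of SZP, the theorem refers to a given $z$. It also covers the intersection over $z$, since the maximum of the two estimated lower bounds is consistent by continuity. If the two population bounds differ, the larger is selected with probability tending to one, and its normal limit carries over. If they coincide, the continuous mapping theorem gives the maximum of the two jointly normal limits. The same holds for the minimum of the upper bounds.

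\section{Further Results on the Variance and the Assumptions}\label{sec:further}

The examples in this section use $w_c=1/4$ and $(h_{01},h_{00},h_{10},h_{11})=(0.4,0.5,0.6,0.8)$, with $S(c)=1[V<h_c]$, $Y^*(0)=0$, and $Y^*(1)$ independent of $V$.

\subsection{The Covariance Term}

Continuity of $F$ gives $\lambda>0$ for the lower bound and $\lambda<0$ for the upper bound. There are three cases.

For Type 1, $m_{01}=\nu$, and for Type 4 with $z=1$, $a_{11}=0$. In both situations $\Delta=0$, and Theorem \ref{thm:main} gives exactly the variance of SZP.

For Type 2, the estimated share enters both $\hat\mu$ and $\hat\nu$. Let $\nu_1$ and $\nu_2$ be the untreated means of Types 1 and 2. By \eqref{eq:ident} below, $h_c(m_c-\nu_2)=h_{01}(\nu_1-\nu_2)$ in both untreated cells, so
\[
\Delta=-\frac{2\lambda h_{01}(\nu_1-\nu_2)}{\pi^2}\Big[\frac{1-h_{01}}{w_{01}}+\frac{1-h_{00}}{w_{00}}\Big].
\]
The original variance is therefore correct if and only if $\nu_1=\nu_2$. When $\nu_1>\nu_2$, it is too large for the lower bound and too small for the upper bound. \citet{FSP2026} point out a covariance between the same two components of Lee's estimator, arising there from stratified assignment.

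For Type 4 with $z=0$ and for Type 12, the trimmed cell is also used to estimate the share. Then $a_{1z}=1$ and $\Delta<0$, so the original variance is too large. For example, let $Y^*(1)$ be uniform on $[0,1]$ and consider the lower bound for Type 12. Here $\pi=1/5$, $q=1/4$, $\lambda=1/8$ and $\sigma^2=1/192$. The formula of SZP gives $47/48$, whereas the asymptotic variance is $41/48$.

\subsection{The Role of Assumption \ref{asu:reg}}\label{sec:necessity}

If $q=0$, the type is absent and its treatment effect is undefined. If $q=1$, then $T=1$ and $h_{01}=h_{1z}$. In that case $\hat q>1$ with probability tending to $1/2$, and on this event $\hat t$ does not exist. The conditions on $F$ cannot be dropped either.

\begin{proposition}\label{prop:nec}
\textup{(i)} Under Assumption \ref{asu:basic} and $0<q<1$ alone, $\hat\theta$ can be inconsistent.
\textup{(ii)} Under Assumptions \ref{asu:basic} and \ref{asu:reg}(a), $\sqrt n(\hat\theta-\theta)$ has a centred normal limit only if Assumption \ref{asu:reg}(b) holds.
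\end{proposition}

Part (ii) is the counterpart, for an estimated trimming level, of the result of \citet{Stigler1973}.

\subsection{Estimated Theoretical Limits for Types 4 and 12}

SZP give no formula for $V^C$ when the theoretical limits are estimated. The next result shows that zero is the only possible value. We state it for the lower bound; the upper bound is symmetric.

\begin{proposition}\label{prop:ext}
Let $T\in\{4,12\}$ and let Assumptions \ref{asu:basic} and \ref{asu:reg} hold. Let $\tilde\theta$ be $\hat\mu$ minus the largest outcome of any worker in the sample, and put $\rho(\delta)=P(S=1,\,Y>Y^{UB}-\delta)$. Then $\tilde\theta\to^p\theta$ if and only if $\rho(\delta)>0$ for all $\delta>0$. Moreover, $\sqrt n(\tilde\theta-\theta)$ has a centred normal limit if and only if $\rho(\delta)/\delta^2\to\infty$ as $\delta\downarrow0$, and the limit is then that of Theorem \ref{thm:main}.
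\end{proposition}

The last condition holds, for instance, if observed outcomes have a density that is bounded away from zero just below $Y^{UB}$.

\section{Conclusion}\label{sec:conc}

The large-sample theory of these bounds follows from counting the workers between the estimated and the true cut-off. One identity gives consistency, normality and the variance for every type. It confirms the variance that SZP report for the always-working type and corrects those for the other types. We have not recomputed their empirical confidence intervals. Their identification results are unaffected.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Observable Averages and the Types}\label{app:obs}

By Assumption \ref{asu:basic}(a), for every bounded measurable function $\phi$,
\begin{equation}\label{eq:ident}
E_{dz}[S\phi(Y)]=E[S(d,z)\phi(Y^*(d))].
\end{equation}
Summing with the coefficients $a_c$ gives $\sum_c a_ch_c=\pi$. For Types 1 and 2, which involve only untreated cells, it also gives $\sum_c a_cE_c[S(Y-\nu)]=0$. Continuity of $F$ gives $E_{1z}[I]=hq=\pi$. Hence each of
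\[
A=\hE_{1z}[I(Y-\mu)],\qquad B=\hat\pi-\hE_{1z}[I],\qquad C=\sum_c a_c\hE_c[S(Y-\nu)]
\]
is a linear combination of cell averages with population value zero. For Types 4 and 12 we set $C=0$.

Let $n_c$ be the size of cell $c$. For a bounded variable $f$,
\[
\sqrt n\,(\hE_c f-E_cf)=\frac n{n_c}\cdot\frac1{\sqrt n}\sum_{i=1}^n1[i\in c]\,(f_i-E_cf),\qquad \frac{n_c}{n}\to^p w_c.
\]
By the central limit theorem, finitely many such terms are jointly asymptotically normal. The limiting covariance is $\Cov_c(f,f')/w_c$ within a cell and zero across cells. Therefore
\begin{equation}\label{eq:clt}
\hat\pi\to^p\pi,\qquad \hat q\to^p q,\qquad \sqrt n\,(A,B,C)\to^d(A_0,B_0,C_0),\ \text{a centred normal vector.}
\end{equation}
We may thus work on the event that every cell contains a worker and $0<\hat q<1$, whose probability tends to one.

\subsection{The Counting Identity}\label{app:count}

For the untreated mean, the definition of $\hat\nu$ gives $\hat\pi(\hat\nu-\nu)=C$.

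For the treated mean, let $N=n_{1z}$. The workers of cell $1z$ have distinct outcomes almost surely, and $\hat q$ times their number is $N\hat\pi$. So the cut-off $\hat t$ retains $k=\lceil N\hat\pi\rceil$ of them for the lower bound, and $k=\lfloor N\hat\pi\rfloor+1$ for the upper bound. The cut-off $t$ retains $K=N\hE_{1z}[I]$ of them. One of the two retained sets contains the other, and they differ by $|k-K|$ workers whose outcomes lie between $t$ and $\hat t$. Let $\tau$ be the average of those outcomes, with $\tau=t$ if $k=K$. Summing $Y-\mu$ over the two sets gives
\begin{equation}\label{eq:count}
k(\hat\mu-\mu)=NA+(k-K)(\tau-\mu),\qquad |\tau-t|\le|\hat t-t|.
\end{equation}
Outcomes are bounded, so replacing $k$ by $N\hat\pi$ changes each side by $O(1)$. Divide by $N$ and subtract the untreated equation:
\begin{equation}\label{eq:key}
\hat\pi\,(\hat\theta-\theta)=A+(\tau-\mu)B-C+O(1/N).
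\end{equation}

\subsection{Consistency and Asymptotic Normality}\label{app:limit}

Since $\tau$ is bounded and $\pi>0$, \eqref{eq:clt} and \eqref{eq:key} give $\hat\theta\to^p\theta$.

Under Assumption \ref{asu:reg}(b), $F(t-\varepsilon)<p<F(t+\varepsilon)$ for each $\varepsilon>0$. By the law of large numbers at these two points, $\widehat F(t-\varepsilon)<\hat p<\widehat F(t+\varepsilon)$ with probability tending to one, and then $|\hat t-t|\le\varepsilon$. Hence $\tau\to^p t$, and Slutsky's lemma applied to \eqref{eq:key} gives
\begin{equation}\label{eq:limit}
\sqrt n(\hat\theta-\theta)\to^d(A_0+\lambda B_0-C_0)/\pi.
\end{equation}
This holds jointly over types, values of $z$ and bounds, because \eqref{eq:clt} does.

It remains to read off the variance. In cell $1z$ the variable $I(Y-\mu)$ has mean zero and is unchanged when multiplied by $S$ or $I$, so it is uncorrelated with both. Since $C$ does not involve that cell, $A_0$ is uncorrelated with $B_0$ and $C_0$. Using $\Cov_{1z}(S,I)=\pi(1-h)$, we have
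\[
\Var A_0=\frac{\pi\sigma^2}{w},\qquad
\Var B_0=\frac{\pi(1-\pi)}{w}+\sum_c a_c^2v_c-\frac{2a_{1z}\pi(1-h)}{w}.
\]
For Types 1 and 2 we have $a_{1z}=0$, and conditioning on $S$ within each cell gives
\[
\Var C_0=\pi^2V^C,\qquad \Cov(B_0,C_0)=\sum_c a_c^2v_c(m_c-\nu).
\]
For Types 4 and 12, $C_0=0$. Finally, $(1-\pi)/\pi=(1-q)/\pi+(1-h)/h$, so the limit in \eqref{eq:limit} has variance $V^{tr}+V^C+\Delta$. \qed

\section{Proofs for Section \ref{sec:further}}\label{app:further}

\subsection{Proof of Proposition \ref{prop:nec}}

We first note that $\Var B_0>0$. Indeed, cell $1z$ contributes to $B$ the average of $-I$ or of $S-I$. The indicators $I$ and $S-I$ have means $\pi$ and $h-\pi$, both in $(0,1)$.

(i) In the design of Section \ref{sec:further}, let $Y^*(1)$ equal $0$ or $1$ with equal probability, and take the lower bound for Type 1 with $z=1$. Then $q=1/2$ and $t=\mu=\theta=0$. The equality $E_{11}[I]=\pi$ still holds. It was the only use of continuity in Appendix \ref{app:obs}, so \eqref{eq:clt} is valid and $P(B>0)\to1/2$. When $B>0$ and $\hat q<1$, we have $\widehat F(0)<\hat q$ and $\hat t=1$. On this event $\hat\theta$ is the average over all workers in the cell, which converges to $1/2$. Hence $\hat\theta$ is inconsistent.

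(ii) Suppose that the solutions of $F(y)=p$ form an interval $[t,t']$ with $t'>t$. Almost surely no worker in cell $1z$ has an outcome in this interval. For each $\varepsilon>0$, the argument of Appendix \ref{app:limit} gives $t-\varepsilon\le\hat t\le t'+\varepsilon$ with probability tending to one. For the lower bound, $\tau$ is then within $\varepsilon$ of $t$ if $k\le K$, and within $\varepsilon$ of $t'$ if $k>K$. Since $k-K=NB+O(1)$, \eqref{eq:count} gives
\[
\sqrt n(\hat\theta-\theta)\to^d\big[A_0+\lambda B_0-C_0+(t'-t)\max\{B_0,0\}\big]/\pi.
\]
For the upper bound the cases $k<K$ and $k>K$ are exchanged, and $\min\{B_0,0\}$ replaces $\max\{B_0,0\}$. In either case the limit has a nonzero mean. \qed

\subsection{Proof of Proposition \ref{prop:ext}}

Write $\tilde\theta=\hat\theta+R_n$, where $R_n\ge0$ is the distance from the sample maximum to $Y^{UB}$ (infinite if nobody works). Then $P(R_n\ge\delta)=(1-\rho(\delta))^n$, which proves the first claim. It also shows that $\sqrt nR_n\to^p0$ if and only if $n\rho(\varepsilon/\sqrt n)\to\infty$ for every $\varepsilon>0$. Since $\rho$ is monotone, this is equivalent to $\rho(\delta)/\delta^2\to\infty$. In that case $\tilde\theta$ and $\hat\theta$ have the same limit distribution.

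Conversely, suppose that $\sqrt n(\tilde\theta-\theta)$ has a centred normal limit. By Theorem \ref{thm:main}, the pair $(\sqrt n(\hat\theta-\theta),\sqrt nR_n)$ is then tight. Any subsequential limit $(G,R)$ satisfies $R\ge0$ and $E[R]=E[G+R]-E[G]=0$. Thus $R=0$, and $\sqrt nR_n\to^p0$. \qed

\end{document}
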